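# A Black-Box Lookahead Hierarchy for Bayes-Adaptive Planning from Root Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Root sampling lets a Bayes-adaptive planner draw models from its current belief and never apply Bayes' rule during search. We ask how the difficulty of such planning grows with lookahead, for arbitrary beliefs given by a black-box sampler with $n$-bit seeds. To measure it, we let the planner use the entropy of any statistic of its samples. For fixed numbers $A$ of actions and $H\ge2$ of decisions, and accuracy $1/10$, we prove that the worst-case cost is polynomial in $n$ with exponent $A^{(H-1)/2}$, up to a factor $O_H(\log^{H-1}A)$. A hierarchy follows. When $A$ grows slowly with $n$, polynomially many root samples and calls to a constant-accuracy $H$-step planner cannot solve $(H+1)$-step problems. With belief updates, both problems take polynomial time. The same construction shows that, relative to an oracle, interactive proofs escape statistical zero knowledge as soon as the number of bits sent by the prover tends to infinity.

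## 1 Introduction

A Bayes-optimal agent values an action by what it will earn and by what it will reveal [1]. Computing this value appears to require a posterior at every imagined future history. If those posteriors can be sampled, sparse sampling plans over any fixed horizon at a cost independent of the number of states [2]. For rich priors, however, each posterior is a separate inference problem.

Guez, Silver and Dayan [3], building on POMCP [4], avoid these problems by sampling models only at the root of the search. They show that root sampling gives every policy the correct distribution of histories. This raises a question of complexity. Once Bayes' rule has been removed, is the remaining difficulty a single obstacle, or does each step of lookahead add a new one?

In a large state space, independent root samples may never share a history, so even one-step planning needs help. We therefore give the planner a strong tool: estimates of the entropy of any statistic of its samples. This supplies, in particular, the information gains that are often used to guide exploration [5]. We prove three results.

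- **The cost of lookahead.** For fixed $A$, $H\ge2$ and accuracy $1/10$, expressing the Bayes-optimal value through entropies costs $n^{e}$ in the worst case. The exponent $e$ lies between $\Omega(A^{(H-1)/2})$ and $O_H((\sqrt A\log A)^{H-1})$.
- **A hierarchy.** Fix $H$ and let $A\to\infty$ with $A^H\le\log n$. Then polynomially many root samples and calls to a constant-accuracy $H$-step planner cannot solve $(H+1)$-step problems. Coarser hierarchies hold for larger action sets and for two actions.
- **Laconic proofs.** One prover bit already captures statistical zero knowledge (SZK) [6]. We show that any number of bits tending to infinity takes us outside SZK, relative to an oracle. No bounded number does.

The lower bounds treat the sampler as a black box and use specially constructed priors. They say nothing against root sampling on conjugate benchmarks.

## 2 Bayesian RL from root samples

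Fix a belief over MDPs and an action at the root. We study the Bayes-optimal value of that action when $H$ further decisions follow, each among $A\ge2$ actions.

A *scenario* $\omega$ is a sampled model together with the random numbers needed to simulate it. A *root sampler* is a function $\mathcal S:\{0,1\}^n\to\{0,1\}^n$, and a *root sample* is $\omega=\mathcal S(s)$ for a uniform seed $s$.

A *domain of depth $H$* consists of known functions of the scenario:

- For each action sequence $u$ of length less than $H$, $Y_u(\omega)\in\{0,1\}^n$ is the history observed after the root action followed by $u$. The history $Y_{ua}$ determines $Y_u$.
- For each $u$ of length $H$, $\phi_u(\omega)\in\{0,1\}$ is the return. A discounted return scaled to $[0,1]$ can be randomly rounded to such a bit.

The Bayes-optimal value is given by

$$V_u(y)=\max_a\mathbb E\big[V_{ua}(Y_{ua})\mid Y_u=y\big],\qquad V^*=\mathbb E\,V_\emptyset(Y_\emptyset),\tag{1}$$

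where $V_{ua}(Y_{ua})$ means $\phi_{ua}$ when $ua$ has length $H$. Belief updates would let us sample the conditional laws in (1). A root sampler gives only the unconditional law.

## 3 The cost of lookahead

### 3.1 Entropy as a yardstick

A *statistic of size $T$* is a procedure that uses at most $T$ fair coins, queries $\mathcal S$ at most $T$ times, and outputs at most $T$ bits. Its running time is unrestricted. It is *seed-blind* if it only draws fresh root samples and makes no other use of their seeds. We write $\operatorname{Ent}(Z)$ for the entropy, in nats, of the output of $Z$ when $\mathcal S$ is held fixed.

An *entropy formula of size $T$* is a sum $\sum_{i\le T}c_i\operatorname{Ent}(Z_i)$, where $|c_i|\le T$ and each $Z_i$ has size $T$. It is *$\epsilon$-accurate* for a domain if it is within $\epsilon$ of $V^*$ for every sampler.

An *entropy algorithm of size $T$* draws at most $T$ root samples and adaptively requests the entropies of at most $T$ seed-blind statistics of size $T$. It must succeed whenever all answers are within $1/T$ of the truth.

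### 3.2 The nested guessing task

Let $L=\lfloor n^{1/7}\rfloor$, and suppose $H\ge2$ and $K=A^{H-1}\le L$. Set

$$\kappa=L^{-3},\qquad\Lambda=2^{L^4},\qquad N=\Lambda^{K+1},\qquad\Omega=([N]\times\{0,1\})^K.$$

A scenario consists of a context $y\in[\Lambda]$ and a path $x=(i_1,b_1,\dots,i_K,b_K)\in\Omega$. Since $|\Omega|\le2^{3L^6}$, it fits in $n$ bits when $n$ is large.

The agent first sees $y$. Its next $H-1$ actions spell an index $a\in[K]$. It then sees the path up to and including $i_a$, and its last action guesses $b_a$. A correct guess earns $1$. This is a Bayes-adaptive MDP whose states record the observations, with known rewards and unknown deterministic dynamics.

We now describe the beliefs. Let

$$f(x)=\int_0^x(1+s)^{-\kappa}\,ds,\qquad f_a(x)=\Lambda^af(x/\Lambda^a).$$

For $w>0$, let $\Gamma_a(w)$ be the generalized gamma law on $(0,\infty)$, whose Laplace transform is $e^{-wf_a(x)}$ [7]. It has mean $w$ and variance $\kappa w\Lambda^{-a}$.

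Given $t\in\{0,1\}^K$, assign weights to path prefixes, starting from $w(\emptyset)=1$. Independently for each prefix $p$ of $a-1$ pairs and each $i\in[N]$:

- if $t_a=1$, draw $w(p,i,0)$ and $w(p,i,1)$ independently from $\Gamma_a(w(p)/2N)$;
- if $t_a=0$, draw one value from $\Gamma_a(w(p)/N)$ and split it equally between the two.

Let $\mu$ be the resulting measure on $\Omega$, and $\bar\mu$ its normalization. Option $a$ turns out to be almost perfectly predictable if $t_a=1$, and almost a fair coin otherwise. The value of a context is therefore governed by $\mathrm{OR}(t)$.

Let $d$ be the least degree of a polynomial within $1/3$ of OR on $\{0,1\}^K$. Nisan and Szegedy proved that $d=\Omega(\sqrt K)$ [8]. By linear programming duality, there are distributions $\pi_0,\pi_1$ on $\{0,1\}^K$ that give the same mean to every polynomial of degree less than $d$, while

$$\mathbb E_{\pi_1}\mathrm{OR}-\mathbb E_{\pi_0}\mathrm{OR}>2/3.\tag{2}$$

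A *block of type $b$* is made by drawing $t\sim\pi_b$, then $\mu$, then $m=2^n/\Lambda$ independent paths from $\bar\mu$. To draw a sampler from $\mathcal D_b$, make an independent block of type $b$ for each context. Assign the resulting $2^n$ scenarios to the seeds by a uniformly random bijection.

### 3.3 Theoretical properties

All proofs are in the supplementary material.

**Theorem 1 (lower bound).** *There are absolute constants $c,n_0>0$ with the following property. If $n\ge n_0$, $H\ge2$ and $K=A^{H-1}\le n^{1/7}$, then for some multiple $v$ of $1/100$ the nested guessing task satisfies:*

*(a) With probability at least $1-2^{-n}$, $V^*\ge v+1/8$ under $\mathcal D_1$, and $V^*\le v-1/8$ under $\mathcal D_0$.*

*(b) Every statistic $Z$ of size $T$ has*
$$\big|\mathbb E_{\mathcal D_1}\operatorname{Ent}(Z)-\mathbb E_{\mathcal D_0}\operatorname{Ent}(Z)\big|\le T^3n^{-c\sqrt K}.$$

*(c) No entropy algorithm of size at most $n^{c\sqrt K/5}$ distinguishes $V^*\ge v+1/8$ from $V^*\le v-1/8$ with probability $2/3$ on all such samplers.*

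Part (c) also applies to choosing a near-optimal root action: add a second root action of known value $v$.

**Theorem 2 (upper bound).** *Let $0<\epsilon<1$, $D=\lceil C(H/\epsilon)^3\sqrt A\log A\rceil$ for a suitable absolute constant $C$, and $r=D^H$. Every domain of depth $H$ with $A$ actions has an $\epsilon$-accurate entropy formula of size*
$$(n\,r^r)^{O(D^{H-1})}.$$
*Its statistics are seed-blind and use one root sample each. Given access to the domain, the formula can be constructed, and its statistics sampled, in time polynomial in this bound.*

For fixed $A$ and $H\ge2$, let $e(A,H)$ be the infimum of the exponents $e$ such that, for large $n$, every domain has a $1/10$-accurate formula of size $n^e$. By Theorem 1(a,b), such a formula of size $T$ for the guessing task must have $T^5n^{-c\sqrt K}\ge1/20-o(1)$. Together with Theorem 2, this gives

$$\frac c5\,A^{(H-1)/2}\ \le\ e(A,H)\ \le\ O_H\big(A^{(H-1)/2}\log^{H-1}A\big).$$

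These bounds are close enough to compare planning problems with one another. Fix $\epsilon\in(0,1)$. A *depth-$H$ subroutine* takes a seed-blind statistic, regarded as a new root sampler, and a depth-$H$ domain for it with $A$ actions. It returns the value of that problem within $\epsilon$.

Say that depth $H'$ *reduces to* depth $H$ if the value of every depth-$H'$ domain with $A$ actions can be estimated within $1/10$, with probability $2/3$, from polynomially many root samples and subroutine calls of polynomial size. This must hold for all samplers and all valid answers. Computation is unrestricted.

**Theorem 3 (lookahead hierarchy).** *For every fixed $\epsilon$, depth $H'$ does not reduce to depth $H$ in any of the following cases:*

*(a) $H\ge1$ is fixed, $H'=H+1$, and $A\to\infty$ with $A^H\le\log n$;*

*(b) $H\ge1$ is fixed, $H'=2H+1$, and $A\to\infty$ with $A^{2H}\le n^{1/7}$;*

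*(c) $A=2$, $H'/(H\log2H)\to\infty$, and $2^{H'}\le n^{1/7}$.*

In cases (a) and (b), sparse sampling with access to belief updates solves both depths in polynomial time.

A planner facing a hidden scenario is also a prover facing a verifier with private coins. Below, the lengths of the prover's messages are fixed in advance, and completeness and soundness are two distinct constants.

**Theorem 4 (laconic proofs).** *Let $b(n)\to\infty$ be computable in time polynomial in $n$. Relative to some oracle, a language outside SZK has an interactive proof in which the prover sends two messages of total length at most $b(n)$. The condition $b(n)\to\infty$ cannot be replaced by a constant bound: languages with $O(1)$-bit provers lie in SZK relative to every oracle.*

## 4 Related Work

Sparse sampling [2] needs conditional simulation at each node. Root sampling [3, 4] removes this need. Lim et al. [9] obtain guarantees for particle beliefs that do not depend directly on the numbers of states and observations, but they assume observation densities and a bounded Rényi divergence. Classical PSPACE-hardness for POMDPs [10] uses polynomially long horizons, and does not distinguish one fixed depth from the next.

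The closest work concerns laconic provers. Goldreich, Vadhan and Wigderson [6] show that one-bit proofs characterize SZK for a range of completeness and soundness values. They also place constant-round proofs with logarithmically many prover bits in coAM. Statistical Difference [11] and Entropy Difference [12] are complete for SZK. Hu and Liu [13] recently placed Statistical Difference in SZK for all constant thresholds, which covers one decision between two actions. Theorem 4 identifies how far relativizing arguments can extend this in the amount of communication. We know of no earlier separation for slowly growing communication, or earlier bound on the exponent $e(A,H)$.

Several tools are borrowed. Moment matching is standard in lower bounds for estimating functionals of distributions; see [14]. Our recursive measure is a tempered relative of Ruelle's cascades [15]. Lemma 5 uses the subsampling idea behind distinct-element counting [16]. The upper bound uses the Chebyshev approximation of OR [8], pairwise independent hashing, and the Dirichlet integral that underlies Feynman's method of combining denominators.

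## 5 Future Work

Theorem 3 concerns subroutines of constant accuracy. It leaves open whether a hierarchy persists when they have inverse-polynomial accuracy. A logarithmic gap also remains in $e(A,H)$, and its dependence on $H$ for fixed $A$ is not determined.

The hard priors spread probability over many orders of magnitude. It would be useful to find conditions on a prior that exclude this behaviour and lead to practical guarantees. The constants in Theorem 2 are far too large for practical use.

## 6 Conclusion

Root sampling preserves the law of every policy's experience, but it changes the complexity of finding the best policy. For a black-box sampler and fixed depth, we determined the exponent of the cost of reducing planning to entropy estimation, up to logarithmic factors in the number of actions. With slowly growing action sets, each extra decision gives a problem that constant-accuracy shallower planning cannot solve with polynomial resources.

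---

# Supplementary Material

Throughout, $F(q)=-q\ln q$. Auxiliary notation is local to each proof.

## Proof of Theorem 1 and comments

Take $n$ large. Write $\langle g,\mu\rangle=\sum_xg(x)\mu(x)$ and $W=\langle1,\mu\rangle$. For a function $u$ on prefixes of $a$ pairs, put $u_b=u(p,i,b)$ and $\bar u=(u_0+u_1)/2$, and define

$$(\mathcal T_au)(p)=\frac1N\sum_i\left[f_a(\bar u)+t_a\left(\frac{f_a(u_0)+f_a(u_1)}2-f_a(\bar u)\right)\right].$$

Integrating out the weights one level at a time gives, for $t\in\{0,1\}^K$ and $g\ge0$,

$$\mathbb E\,e^{-\langle g,\mu\rangle}=e^{-\Psi_t(g)},\qquad\Psi_t(g)=\mathcal T_1\cdots\mathcal T_K\,g.\tag{3}$$

**Lemma 1.** *Fix $t\in\{0,1\}^K$. Let $h:\Omega\to[0,1]$ have uniform average $\bar h$. Then $\langle h,\mu\rangle$ has mean $\bar h$ and variance at most $1/\Lambda$. For every $g\ge0$,*
$$\mathbb E\big[\langle h,\mu\rangle^2e^{-\langle g,\mu\rangle}\big]\le(\bar h+1/\Lambda)\,\mathbb E\big[\langle h,\mu\rangle e^{-\langle g,\mu\rangle}\big].$$

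*Proof.* Differentiate $\psi(s)=\Psi_t(g+sh)$ through the recursion. Each $\mathcal T_a$ consists of averaging and one application of $f_a$. On $[0,\infty)$ we have $0<f_a'\le1$ and $0\le-f_a''\le\kappa\Lambda^{-a}f_a'$. Hence, if $0\le u'\le1$ and $0\le-u''\le\lambda u'$, then

$$0\le f_a(u)'\le u',\qquad0\le-f_a(u)''\le(\lambda+\kappa\Lambda^{-a})f_a(u)'.$$

Averaging preserves such inequalities. By induction, $0\le\psi'\le\bar h$ and $0\le-\psi''\le\psi'/\Lambda$.

By (3), the two expectations in the lemma are $(\psi'^2-\psi'')e^{-\psi}$ and $\psi'e^{-\psi}$ at $s=0$. When $g=0$, the identity $f_a'(0)=1$ gives $\psi'(0)=\bar h$, and the variance is $-\psi''(0)$. ∎

For a measure $\rho$ on paths, let $v_a(\rho)=\sum_{p,i}\max_b\rho(p,i,b)$, where $p$ has $a-1$ pairs and the mass of a prefix is that of its extensions. For a probability measure, this is the value of option $a$. It is $1$-Lipschitz in $\ell_1$.

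**Lemma 2.** *For every $t\in\{0,1\}^K$ and every $a$, $\ \mathbb E\,|v_a(\bar\mu)-(1+t_a)/2|=O(2^{-L/2})$.*

*Proof.* Let $\eta=\Lambda^{-a-1/2}$. If $X\sim\Gamma_a(w)$, then

$$\mathbb E[X\mathbf 1_{X\le\eta}]\le e\,\mathbb E[Xe^{-X/\eta}]\le e\,wf_a'(1/\eta)\le e\,w\,2^{-L/2}.\tag{4}$$

Let $q$ be a prefix of $a$ pairs. Given the weights up to level $a$, the total weights below $q$ at successive levels form a martingale. Thus $\mu(q)$ has conditional mean $w(q)$ and variance at most $w(q)\Lambda^{-a-1}$.

If $w(q)>\eta/2$, the conditional mean of $|\mu(q)-w(q)|$ is therefore $O(\Lambda^{-1/4})w(q)$. Otherwise it is at most $2w(q)$, and by (4) these prefixes have expected total weight $O(2^{-L/2})$. Also $\|\bar\mu-\mu\|_1=|W-1|$ has mean at most $\Lambda^{-1/2}$. We may thus replace $\bar\mu$ by the level-$a$ weights, whose sum is $1$ up to the permitted error.

If $t_a=0$, the sum of the maxima is exactly half the total weight. If $t_a=1$, it is the total weight minus the sum of the minima. For the two independent weights below $(p,i)$,

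$$\min(X_0,X_1)\le X_0\mathbf 1_{X_0\le\eta}+X_0X_1/\eta.$$

The first terms contribute $O(2^{-L/2})$ by (4). The second contribute $\mathbb E\sum_pw(p)^2/(4N\eta)\le\Lambda^{-1/2}$, because $\mathbb E(\sum_pw(p))^2\le2$. ∎

**Lemma 3.** *For every $g\ge0$, the means of $e^{-\Psi_t(g)}$ under $\pi_0$ and $\pi_1$ differ by at most $4L^{-d}$.*

*Proof.* We extend the recursion to complex $t$ with all $|t_a|\le L$. The function $f$ is analytic on $\operatorname{Re}x>-1$.

Let $u_0,u_1$ lie in the closed sector $|\arg u|\le\pi/4$. Put $\rho=\operatorname{Re}\bar u$ and $z=(u_1-u_0)/2$. Then $|z|^2\le2\rho^2$, and $|1+\bar u+sz|\ge(1-|s|)(1+\rho)$ for $s\in[-1,1]$. Taylor's formula gives

$$\left|\frac{f(u_0)+f(u_1)}2-f(\bar u)\right|=\left|\frac{z^2}2\int_{-1}^1(1-|s|)f''(\bar u+sz)\,ds\right|\le\frac{2\kappa}{1-\kappa}\,\rho(1+\rho)^{-\kappa}.$$

Also $f(\bar u)=\bar u\int_0^1(1+s\bar u)^{-\kappa}ds$. So $f$ changes arguments by at most $\kappa\pi/4$, and

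$$|f(\bar u)|\ge\cos(\kappa\pi/4)\,|\bar u|(1+|\bar u|)^{-\kappa}\ge\cos(\kappa\pi/4)\,\rho(1+\rho)^{-\kappa}.$$

The difference above is thus at most $3\kappa|f(\bar u)|$. By scaling, the same holds for every $f_a$.

Each summand of $\mathcal T_au$ therefore has the form $f_a(\bar u)(1+\zeta)$ with $|\zeta|\le3\kappa L$. The sectors involved are convex, so $\mathcal T_a$ increases the largest absolute argument by at most $6\kappa L$. Over $K$ levels the total is at most $6/L<\pi/4$.

It follows that $\Phi(t)=e^{-\Psi_t(g)}$ is analytic and bounded by $1$ on the polydisc. For Boolean $t$, apply Cauchy's estimate to $\zeta\mapsto\Phi(\zeta t)$. The homogeneous Taylor term of degree $k$ has modulus at most $L^{-k}$. Terms with $k<d$ have equal means under $\pi_0$ and $\pi_1$. The others contribute at most $2\sum_{k\ge d}L^{-k}\le4L^{-d}$. ∎

A *product test* on a block $(x_1,\dots,x_m)$ is a function $\prod_jg_j(x_j)$ with $g_j:\Omega\to[0,1]$.

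**Lemma 4.** *The means of any product test under the two block types differ by at most $\beta:=5L^{-d}$.*

*Proof.* Put $h_j=1-g_j$ and $X_j=\langle h_j,\bar\mu\rangle$. Given $t$, the mean of the test is $\mathbb E\prod_j(1-X_j)$. Let $\tau=\Lambda^{-1/8}$. Call $j$ *large* if $\bar h_j>\tau$, and *small* otherwise.

Lemma 1 gives $\mathbb E|X_j-\bar h_j|\le2\Lambda^{-1/2}$. If more than $\tau^{-2}$ indices are large, keep only $\lceil\tau^{-2}\rceil$ of them. This bounds the mean by $e^{-1/\tau}+O(\tau)=O(\tau)$ for every $t$. Otherwise, replace each large factor by the constant $1-\bar h_j$, with total error $O(\tau)$.

For the small indices, put $g=\sum_jh_j$ and $X=\langle g,\bar\mu\rangle$. Telescoping gives

$$0\le e^{-X}-\prod_j(1-X_j)\le\frac e2\sum_jX_j^2e^{-X}.$$

Except with probability $4/\Lambda$, we have $W\in[1/2,2]$. On that event the right side is at most $2e\sum_j\langle h_j,\mu\rangle^2e^{-\langle g,\mu\rangle/2}$. By Lemma 1, the mean of this is at most

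$$4e\tau\,\mathbb E\big[\langle g,\mu\rangle e^{-\langle g,\mu\rangle/2}\big]=O(\tau).$$

On the same event, $|e^{-X}-e^{-\langle g,\mu\rangle}|\le|W-1|$.

In all cases the mean of the test is $\lambda e^{-\Psi_t(g)}+O(\tau)$, where $\lambda\in[0,1]$ and $g\ge0$ do not depend on $t$. Apply Lemma 3, and note that $\tau=o(L^{-d})$ because $d\le L$. ∎

**Lemma 5.** *For every statistic $Z$ of size $T$, the means of $\operatorname{Ent}(Z)$ under $\mathcal D_0$ and $\mathcal D_1$ differ by $O(T^3\beta^{1/3})$.*

*Proof.* We may assume $T\le2^{n-1}$, since otherwise the bound is trivial. By concavity, for multiples $q,q'$ of $2^{-T}$ in $[0,1]$,

$$|F(q)-F(q')|\le T|q-q'|.\tag{5}$$

*Removing repeated blocks.* Abort a run if it queries two distinct seeds from one block. Because the bijection is random, each new seed falls in any given block with conditional probability at most $2/\Lambda$. The mean abort probability is thus at most $T^2/\Lambda$.

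Let $q(z)$ be the probability of finishing without abort and with output $z$. By (5), replacing $\operatorname{Ent}(Z)$ by $\sum_zF(q(z))$ changes its mean by at most $T^3/\Lambda$.

*Changing one block.* We change the blocks from type $0$ to type $1$ one at a time. Fix the bijection and all blocks except the current one, $(x_1,\dots,x_m)$. A surviving run reads at most one entry of this block, so

$$q(z)=q_0(z)+U_z,\qquad U_z=\sum_jk_{z,j}(x_j),\qquad k_{z,j}\ge0.$$

Here $\sum_zk_{z,j}(x)\le\alpha_j$, where $\alpha_j$ is the probability that the run first enters the block at entry $j$. These probabilities do not depend on the block's contents. Put $\alpha=\sum_j\alpha_j$, $U=\sum_zU_z\le\alpha$, and

$$R_s=\sum_ze^{-sq_0(z)}(1-e^{-sU_z})\le s\alpha.$$

We use the identity $F(q)=\int_0^\infty[1-e^{-sq}-q(1-e^{-s})]s^{-2}ds$. Both sides vanish at $0$ and $1$ and have second derivative $-1/q$. It gives

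$$\sum_z\big[F(q(z))-F(q_0(z))\big]=\int_0^\infty\frac{R_s-(1-e^{-s})U}{s^2}\,ds.\tag{6}$$

Write $\Delta$ for the absolute difference of means between the two block types, and let $\xi=\sqrt\beta$. A $[0,1]$-valued function of one entry is a product test, so $\Delta U\le\beta\alpha$. We claim that

$$\Delta R_s\le2\xi s\alpha.\tag{7}$$

If $s\alpha<\xi$, then $R_s$ is within $\xi s\alpha/2$ of $s\sum_ze^{-sq_0(z)}U_z$. The latter is a sum of functions of single entries, and its means differ by at most $\beta s\alpha$. This gives (7).

If $s\alpha\ge\xi$, let $\theta=\xi/(s\alpha)$. Form a random set $\mathcal Z$ containing each $z$ independently with probability $\theta e^{-sq_0(z)}$. For each $\mathcal Z$, the function $\exp(-s\sum_{z\in\mathcal Z}U_z)$ is a product test. Its average over $\mathcal Z$ is

$$\prod_z\Big(1-\theta e^{-sq_0(z)}(1-e^{-sU_z})\Big)\in\big[\,1-\theta R_s,\ 1-\theta R_s+\xi^2/2\,\big].$$

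Lemma 4 yields $\theta\,\Delta R_s\le\beta+\xi^2/2$, which again gives (7).

It remains to bound the tails of (6). For $s\le\xi$, both terms of the numerator lie in $[s(1-s)U,sU]$, so this range contributes at most $\xi\alpha$ in absolute value. At most $2^T\alpha$ of the $U_z$ are nonzero, so the range $s\ge2^T/\xi$ also contributes at most $\xi\alpha$. Integrating the bounds on $\Delta R_s$ and $\Delta U$ over the middle range shows that the means of (6) differ by

$$O\big(\alpha\,\xi\,(T+\ln(1/\xi))\big).$$

*Summing the changes.* In every hybrid, averaging over the bijection gives $\mathbb E\alpha\le2T/\Lambda$. The $\Lambda$ changes therefore total $O(T\xi(T+\ln(1/\xi)))$. Adding the abort error proves the lemma. ∎

*Proof of Theorem 1.* (a) The value $V^*$ is the average, over $\Lambda$ independent blocks, of $\max_av_a$ at the block's empirical distribution. That distribution has expected $\ell_1$ distance at most $\sqrt{|\Omega|/m}=o(1)$ from $\bar\mu$. Summing Lemma 2 over $a$ shows that a block of type $b$ has mean value $(1+\mathbb E_{\pi_b}\mathrm{OR})/2+o(1)$.

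By (2), these means differ by at least $1/3-o(1)$. Round their midpoint to a multiple $v$ of $1/100$. Hoeffding's inequality gives (a), with failure probability $e^{-\Omega(\Lambda)}\le2^{-n}$.

(b) Apply Lemma 5 with $d=\Omega(\sqrt K)$. We choose $c$ small enough that also $\beta\le n^{-c\sqrt K}$.

(c) Let $T\le n^{c\sqrt K/5}$, so that $T\le2^L$. Fix the algorithm's own coins, and answer each request $Z$ with $\mathbb E_{\mathcal D_0}\operatorname{Ent}(Z)$. The run then depends only on its $T$ root samples. At most $T2^{nT}$ different requests can occur.

The entropy of a seed-blind statistic depends only on the blocks. By (5), changing one block changes it by at most $2T^2/\Lambda$. McDiarmid's inequality bounds the probability of a deviation of $1/(2T)$ from its mean by $2e^{-\Lambda/(8T^6)}$. By (b), the two means differ by at most $1/(2T)$. A union bound shows that all our answers are valid with probability $1-o(1)$ under either distribution. Any invalid answer can be replaced by the truth.

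The root samples lie in distinct blocks except with probability $T^2/\Lambda$. By Lemma 4, the laws of a single entry differ by at most $\beta$ in total variation. The algorithm's two views thus differ by $O(T\beta+T^2/\Lambda)+o(1)=o(1)$. With (a), this proves (c). ∎

Lemma 3 explains the hardness. The weights of typical histories range over about $1/\kappa$ orders of magnitude. Making a bit predictable then changes a Laplace exponent by a relative amount of only $O(\kappa)$, although it changes the value of a guess by $1/2$. Detecting the best of $K$ options requires an interaction of order $\sqrt K$ among these small effects.

## Proof of Theorem 2

**Lemma 6.** *There is a polynomial $P:[0,1]^A\to[0,1]$ of degree at most $D$ that is within $\epsilon/(2H)$ of the maximum. Its coefficients have absolute sum $2^{O(D)}$.*

*Proof.* Let $\zeta$ be a sufficiently small constant multiple of $\epsilon/H$, with $1/\zeta$ an integer. Put $k=\lceil\zeta^{-2}\ln(A/\zeta)\rceil$ and $l=\lceil\sqrt{2A/\zeta}\rceil$. For $\theta\in\{\zeta,2\zeta,\dots,1\}$, let

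$$s_\theta(x)=\sum_a\Pr[\operatorname{Bin}(k,x_a)\ge k\theta].$$

By Hoeffding's inequality, $s_\theta\le\zeta^2$ if $\max x\le\theta-\zeta$, and $s_\theta\ge1/2$ if $\max x\ge\theta+\zeta$. Define a polynomial $Q$ of degree $l-1$ by

$$Q(A\sin^2\varphi)=1-\left(\frac{\sin l\varphi}{l\sin\varphi}\right)^2=\frac2{l^2}\sum_{i,j=1}^l\sin^2((i-j)\varphi).$$

On $[0,A]$ it takes values in $[0,1]$ and satisfies $1-A/(l^2s)\le Q(s)\le2l^2s/A$. Thus $Q(s_\theta)\le16\zeta$ in the first case and $Q(s_\theta)\ge1-\zeta$ in the second. Hence $P=\zeta\sum_\theta Q(s_\theta)$ is within $O(\zeta)$ of the maximum, and has degree at most $kl\le D$.

The coefficients of $s_\theta/A$ have absolute sum at most $3^k$. Those of $Q$, as a polynomial in $s/A$, have absolute sum $2^{O(l)}$ by the Chebyshev recurrence. This gives the last claim. ∎

*Proof of Theorem 2.* We express the value through moments, the moments through hashed densities, and the densities through entropies.

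**Step 1: tree moments.** Replace each maximum in (1) by $P$. This changes $V^*$ by at most $\epsilon/2$. Expand the result, padding each monomial with factors equal to $1$ until it has $D$ factors.

Each term is indexed by a labelled complete $D$-ary tree of height $H$. This tree has root $o$, $r=D^H$ leaves, and $I\le2D^{H-1}$ internal nodes, with $I(D-1)=r-1$. Write $v^-$ for the parent of $v$. Each internal node $v$ carries a history function $Y_v$ that determines those of its ancestors. Each leaf $\ell$ carries a function $\phi_\ell$, which is either a return or the constant $1$.

Set $p_v(y)=\Pr[Y_v=y]$ and $m_\ell(y)=\Pr[Y_{\ell^-}=y,\ \phi_\ell=1]$. The term is a coefficient times

$$M=\sum_{\mathbf y}M(\mathbf y),\qquad M(\mathbf y)=\prod_vp_v(y_v)^{1-D}\prod_\ell m_\ell(y_{\ell^-}).$$

Here $\mathbf y$ assigns to each internal node a history of positive probability, consistent with its parent's. As a nested expectation of products of bits, $M$ lies in $[0,1]$.

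There are at most $(A+1)^{DI}=r^{O(r)}$ terms, and their coefficients have absolute sum $2^{O(r)}$. It therefore suffices to approximate each $M$ within $O(r^2\delta)$, for a sufficiently small power of two $\delta=2^{-\Theta(r)}$.

**Step 2: hashed densities.** For each internal $v\ne o$, choose integers $0\le k_v\le n+2\log_2(1/\delta)$ and $0\le j_v<1/\delta$. Define

$$\lambda_v=\delta^{\operatorname{depth}(v)}(1+\delta j_v),\qquad K_v=\sum_{o\prec u\preceq v}k_u,\qquad t_v=\lambda_v2^{K_v},$$

where $\preceq$ is the ancestor order, $K_o=0$ and $\lambda_o=t_o=1$. Let $h_v$ be a uniformly random affine hash over $\mathbb F_2$ to $k_v$ bits.

For each two consecutive leaves, take a further random affine hash $\sigma$ to one bit, read as $\pm1$. Attach to both leaves the factor $\sigma(Y_v(\omega))$, where $v$ is their lowest common ancestor. Let $\chi_\ell(\omega)$ be the product of the factors attached to $\ell$. All hashes are independent.

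A point $z$ consists of all the hashes, a history $z_o$, and strings $z_v\in\{0,1\}^{k_v}$. Let $\nu$ be counting measure on $z_o$ times uniform probability on everything else. Define

$$G_v[\psi](z)=t_v\,\mathbb E_\omega\Big[\psi(\omega)\,\mathbf 1\{Y_o=z_o\}\prod_{o\prec u\preceq v}\mathbf 1\{h_u(Y_u)=z_u\}\Big].$$

Put $G=\sum_vG_v[1]$ and $G_\ell=G_{\ell^-}[\phi_\ell\chi_\ell]$. Then $|G_\ell|\le G$, $\int G\,d\nu=\sum_v\lambda_v\le I$, and $\int G_\ell\,d\nu=0$. Consider

$$S_{k,j}=\int_{G>0}G^{1-r}\prod_\ell G_\ell\,d\nu.$$

Expand each $G_\ell$ as a sum over histories. Averaging over the signs removes every term in which two consecutive leaves disagree at their common ancestor. Exactly the consistent assignments $\mathbf y$ remain:

$$S_{k,j}=\sum_{\mathbf y}\ \prod_\ell t_{\ell^-}m_\ell(y_{\ell^-})\ \prod_{v\ne o}2^{-k_v}\ \ \mathbb E\big[G^{1-r}\ \big|\ z_o=y_o,\ z_v=h_v(y_v)\text{ for }v\ne o\big].$$

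Let $w_v=t_vp_v(y_v)$ and $W=\sum_vw_v$. Under this conditioning, $G\ge W$.

Any other history contributing to $G_v[1]$ agrees with $\mathbf y$ down to some strict ancestor $u$ of $v$, and no further. By pairwise independence, it passes the remaining hashes with probability $2^{K_u-K_v}$. For given $u$ and $v$, these histories contribute at most $(\lambda_v/\lambda_u)w_u\le2\delta w_u$ in expectation. So the conditional mean of $G$ is at most $(1+2\delta I)W$. By Jensen's inequality, that of $G^{1-r}$ is $(1+O(r^2\delta))W^{1-r}$.

Let $\rho=\prod_{v\ne o}\lambda_v/\lambda_{v^-}$, so that $\rho\ge(\delta/2)^I$. Substituting $2^{-k_v}=(t_{v^-}/t_v)(\lambda_v/\lambda_{v^-})$ gives

$$\frac{S_{k,j}}\rho=(1+O(r^2\delta))\sum_{\mathbf y}M(\mathbf y)\,\frac{\prod_vw_v^{D-1}}{W^{r-1}}.\tag{8}$$

**Step 3: summing over scales.** Fix $\mathbf y$ and use the coordinates $x_v=\ln(w_v/w_o)$, $v\ne o$. The last fraction in (8) equals $B$ times the density of $(\ln(g_v/g_o))_{v\ne o}$. Here the $g_v$ are independent gamma variables of shape $D-1$, and

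$$B=\big((D-2)!\big)^I/(r-2)!\ \ge\ r^{-r}.$$

Put $\Delta_i=\ln\frac{1+\delta(i+1)}{1+\delta i}\le\delta$. If the $k_v$ ranged over all integers, the boxes $\prod_{v\ne o}[x_v,x_v+\Delta_{j_v})$ would tile $\mathbb R^{I-1}$. The logarithm of the density varies by $O(r\delta)$ on each box.

Since $2^{-n}\le p_v(y_v)/p_{v^-}(y_{v^-})\le1$, each omitted box has some ratio $g_v/g_{v^-}$ outside $(2\delta,1/(2\delta))$. Each ratio and its reciprocal have mean at most $2$. By Markov's inequality, the omitted boxes have total probability at most $8\delta I$.

These estimates are uniform in $\mathbf y$, and $M(\mathbf y)\ge0$. Therefore

$$M=\sum_{k,j}\frac{\prod_{v\ne o}\Delta_{j_v}}{B\rho}\,S_{k,j}+O(r^2\delta).\tag{9}$$

Both the number of terms in (9) and their coefficients are bounded by $(nr^r)^{O(I)}$.

**Step 4: entropies.** Choose powers of two $I'\in[I,2I)$ and $\eta_0\in(1/(4r),1/(2r)]$. For $s\in\{\pm1\}^r$ and dyadic $\eta\in[0,\eta_0]$, define a statistic $Z_{s,\eta}$ as follows.

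1. Choose the internal node $v$ with probability $\lambda_v/I'$. With the remaining probability, output $\bot$.
2. Draw the hashes and one root sample. Set $z_o=Y_o$, and $z_u=h_u(Y_u)$ for $o\prec u\preceq v$. Draw the other $z_u$ uniformly.
3. Output $z$ with probability $\frac12\big(1+\eta\sum_{\ell:\ell^-=v}s_\ell\phi_\ell\chi_\ell\big)$, and $\bot$ otherwise.

Its density with respect to $\nu$ is $(G+\eta\sum_\ell s_\ell G_\ell)/(2I')$, and the probability of $\bot$ does not depend on $s$. Averaging against $\prod_\ell s_\ell$, for uniform $s$, removes all terms that are affine in $s$. Hence

$$\Xi(\eta):=2I'\,\mathbb E_s\Big[\operatorname{Ent}(Z_{s,\eta})\prod_\ell s_\ell\Big]=\int_{G>0}G\;\mathbb E_s\Big[F\Big(1+\eta\sum_\ell s_\ell\frac{G_\ell}G\Big)\prod_\ell s_\ell\Big]d\nu.$$

The right side is analytic and bounded by $2I$ for complex $|\eta|\le\eta_0$. The coefficient of $w^r$ in $F(1+w)$ is $(-1)^{r-1}/(r(r-1))$. So the coefficient of $\eta^r$ in $\Xi$ is $(-1)^{r-1}(r-2)!\,S_{k,j}$.

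To extract it, take a power of two $J>r$ and interpolate $x\mapsto\Xi(\eta_0x/32)$ at $x=1/J,2/J,\dots,1$. The coefficients of all the Lagrange basis polynomials have total absolute sum at most

$$\sum_{i=1}^J\frac{(2J)^{J-1}}{(i-1)!\,(J-i)!}\le(4e)^J.$$

On $[0,1]$, the Taylor terms of degree at least $J$ sum to at most $4I\cdot32^{-J}$. Interpolation therefore gives $S_{k,j}$ within $4I(128r)^r2^{-J}$. It does so as a combination of $J2^r$ entropies with coefficients $r^{O(r)}2^{O(J)}$.

Taking $J=\Theta(I\log(nr^r))$ makes the resulting error in (9) at most $\delta$. All probabilities used are dyadic, and every step is explicit. The complete formula has size $(nr^r)^{O(I)}$. ∎

## Proof of Theorem 3

A seed-blind statistic of polynomial size is itself a root sampler with polynomially long seeds. Apply Theorem 2 to it with accuracy $\epsilon/2$. Each subroutine call can then be answered by requesting the entropies in the formula with sufficient precision. These requests are seed-blind for the original sampler. A reduction would thus give an entropy algorithm of size $T$ with

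$$\log T=O\big(D^{H-1}(\log n+r\log r)\big).$$

An estimate within $1/10$ distinguishes the two cases of Theorem 1(c). Applying that theorem at depth $H'$ gives $\log T=\Omega(A^{(H'-1)/2}\log n)$. The two bounds conflict in each case.

(a) Here $r\log r=O(\log n)$, so $\log T=O((\sqrt A\log A)^{H-1}\log n)=o(A^{H/2}\log n)$.

(b) Here $\log r=O(\log n)$, so $\log T=O((\sqrt A\log A)^{2H-1}\log n)=o(A^H\log n)$.

(c) Here $D=O(H^3)$, so $\log T\le2^{O(H\log2H)}\log n=o(2^{H'/2}\log n)$. ∎

## Proof of Theorem 4

We use the completeness of Entropy Difference [12]. A language is in SZK exactly when a polynomial-time reduction maps each input to two sampling circuits $Z^+,Z^-$ such that $\operatorname{Ent}(Z^+)-\operatorname{Ent}(Z^-)$ is at least $\ln2$ on members and at most $-\ln2$ on non-members. This theorem relativizes, with oracle gates in the circuits.

**Unbounded communication.** At length $n$, the oracle holds a sampler $\mathcal S_n$. Let $K$ be the largest power of two at most $\min(2^{b(n)-1},n^{1/7})$, and use the nested guessing task with $H=2$ and $A=K$. Some threshold $v$ from Theorem 1 occurs for infinitely many $n$. Fix it.

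We will ensure that every $\mathcal S_n$ satisfies the promise $|V^*-v|\ge1/8$. The language consists of the strings $1^n$ for which $V^*\ge v+1/8$, with finitely many short inputs hard-wired.

The verifier privately draws a seed and plays the task against the prover. The prover sends an option and then a guess, using $\log_2K+1\le b(n)$ bits. Its best acceptance probability is $V^*$. This is the required proof system.

Start with constant samplers, which have value $1$. Enumerate the polynomial-time reductions to Entropy Difference. For the next reduction, choose a large $n$ with threshold $v$, beyond every length accessible at earlier stages. Hold the other lengths fixed. Running the reduction and then one of its circuits is a statistic of $\mathcal S_n$ of polynomial size.

Suppose the reduction were correct for every $\mathcal S_n$ satisfying the promise. By Theorem 1(a), the means of $\operatorname{Ent}(Z^+)-\operatorname{Ent}(Z^-)$ under $\mathcal D_1$ and $\mathcal D_0$ would differ by at least $2\ln2-o(1)$. Since $K\to\infty$, Theorem 1(b) makes this difference $o(1)$. So the reduction fails on some sampler satisfying the promise. Fix that sampler and continue. The resulting language is outside SZK.

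**Bounded communication.** Treat the verifier's coins as the scenario and each prover bit as an action. This gives a domain of constant depth with two actions, whose value is the best acceptance probability. Apply Theorem 2 with accuracy one quarter of the gap between completeness and soundness.

Subtract the midpoint of the gap, multiply by a large polynomial, and round the coefficients to integers, representing the constant by fair coins. Entropy adds over independent copies. Concatenating the positive terms, and separately the negative terms, therefore gives an instance of Entropy Difference. The verifier is used only as a black box, so the argument relativizes. ∎
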